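\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Unconstrained Traveling Tournament Problem with paired teams or spare days:\\ a reduction to TSP and the worst-case gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\alpha$-approximation algorithm for metric TSP yields a $(\max\{\alpha,5/4\}+\varepsilon)$-approximation algorithm for the unconstrained Traveling Tournament Problem (repeaters allowed), provided that every city has an even number of teams or that the season has two spare days. In both cases, the worst-case ratio of the optimal travel per team to the optimal TSP tour tends to $5/4$. For $n$ teams and $\lambda n$ days, where $2\le\lambda\le3$, it tends to $1+(3-\lambda)^2/4$.
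\end{abstract}

\noindent\textit{Keywords:} Traveling Tournament Problem, Traveling Salesman Problem, Approximation algorithms, Independent lower bound

\section{Introduction}

The Traveling Tournament Problem (TTP) of Easton, Nemhauser and Trick~\cite{ENT} asks for a double round-robin tournament with the least total travel. Its unconstrained version, UTTP, puts no limit on consecutive home or away games. Bhattacharyya~\cite{Bha} proved that UTTP is NP-hard, and Bendayan, Cheriyan and Cheung~\cite{BCC} proved that it is APX-complete. The best published approximation algorithm known to us, due to Imahori, Matsui and Miyashiro~\cite{IMM}, has ratio $2.75$, or $2.25$ if an optimal tour for the Traveling Salesman Problem (TSP) is supplied. See~\cite{survey} for a recent survey.

All of these results compare a tournament on $n$ teams with the \textit{independent lower bound} $n\tau$, where $\tau$ is the cost of an optimal TSP tour. The reduction in~\cite{BCC} stacks nearly all teams in one city, so that nearly all of them can follow the same tour. This suggests two questions about leagues in which teams share cities. Does the reduction also run backwards, from the tournament to the tour? And how far is the optimum from $n\tau$ when no city dominates?

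We address both questions for \textit{paired} instances, in which each city has an even number of teams. We also address them for arbitrary instances played over $2n$ days. This is two days more than usual for even $n$, and it is the shortest possible season for odd $n$.

Theorem~\ref{thm:alg} turns any $\alpha$-approximation algorithm for metric TSP into a $(\max\{\alpha,5/4\}+\varepsilon)$-approximation algorithm in either setting. By~\cite{KKO}, the ratio can therefore be taken below $3/2$. Moreover, unless metric TSP can be approximated with a ratio below $5/4$, both problems have exactly the same approximation threshold as metric TSP.

Theorem~\ref{thm:gap} shows that the worst-case ratio of the optimum to $n\tau$ tends to $5/4$ in both settings. Thus no analysis based on $n\tau$ can lower the constant in Theorem~\ref{thm:alg}. It also shows that, for a season of $\lambda n$ days with $2\le\lambda\le3$, the limit is $1+(3-\lambda)^2/4$. Following Bao and Trick~\cite{BT}, Open Problem~2 of~\cite{survey} asks whether spare days make the independent lower bound tight. In the unconstrained case, we find that the number of spare days needed to make it tight on all instances is $n-O(\sqrt n)$.

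Our schedules start from the circle method as it is used in~\cite{IMM}, and we borrow from that paper the averaging over the first day of the season. Moving teams in pairs is a standard device in the TTP literature; see, e.g.,~\cite{TW}. Our tour algorithm adapts the dynamic program of Traub, Vygen and Zenklusen~\cite{TVZ}, whose underlying idea goes back to Blum et al.~\cite{Blum}. The closest precedent for our lower bound is the bound of Urrutia and Ribeiro~\cite{UR} on the number of road trips. We need to control the number of games on the additional trips.

\subsection{Schedules and paired instances}

An instance consists of a set $V$ of $n\ge4$ teams and symmetric nonnegative distances $d$ that obey the triangle inequality. Teams at distance zero share a city. We assume that $\tau>0$, and we denote the average distance by
\[
 \bar d=\frac1{n(n-1)}\sum_{a\in V}\sum_{b\in V}d(a,b).
\]
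No distance exceeds $\tau/2$, so $\bar d\le\tau/2$.

In a \textit{$T$-day schedule}, each team visits each other team exactly once, and no team has two games on one day. A team starts at home, moves directly from the venue of each of its games to the venue of the next, and ends at home. The \textit{cost} is the total distance covered by all teams. Each itinerary can be short-cut to a TSP tour, so the cost is at least $n\tau$. A \textit{road trip} is a maximal run of away games of one team that is not interrupted by a home game.

UTTP is the problem of finding a cheapest $2(n-1)$-day schedule for even $n$. The \textit{$2n$-day problem} asks for a cheapest $2n$-day schedule, for $n$ of either parity. We allow \textit{repeaters}, that is, two teams may meet on consecutive days. Our schedules with $T\ge2n$ have no repeaters, but our $2(n-1)$-day schedules do.

\subsection{Tours with an interface}

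We use one result of~\cite{TVZ} as a black box.

\begin{definition}[cf.\ Definitions 5 and 6 in~\cite{TVZ}]
An \textit{interface} of $X\subseteq V$ is a triple $\Phi=(I,J,\mathcal C)$, where $\emptyset\ne I\subseteq X$, the set $J\subseteq I$ has even size, and $\mathcal C$ is a partition of $I$. A \textit{$\Phi$-tour} is a multiset $F$ of edges of the complete graph on $X$ such that $J$ is the set of odd-degree vertices of $(X,F)$, every component of $(X,F)$ meets $I$, and every class of $\mathcal C$ lies in one component.
\end{definition}

\begin{prop}[Traub, Vygen and Zenklusen {\cite[Theorem 25]{TVZ}}]\label{prop:tvz}
Suppose that metric TSP has a polynomial-time $\alpha$-approximation algorithm, where $\alpha>1$. For all fixed $\beta>\alpha$ and $q$, there is a polynomial-time $\beta$-approximation algorithm for finding a cheapest $\Phi$-tour when $|I|\le q$.
\end{prop}

\section{Construction of a schedule from a TSP tour}

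Throughout this section, we are given a TSP tour of cost $L$.

A \textit{cyclic} schedule is one whose days are the residues modulo $T$. Its \textit{cyclic cost} is the total distance moved between consecutive residues, where a team without a game is placed at home.

\begin{lemma}\label{lem:cut}
If a cyclic schedule has cyclic cost $\Gamma$, then some choice of the first day gives a $T$-day schedule of cost at most $\Gamma+n\bar d$.
\end{lemma}

\begin{proof}
Let $x_a(t)$ be the location of team $a$ on day $t$. Starting on day $t$ adds at most $d(x_a(t-1),a)+d(a,x_a(t))$ to the travel of $a$. The sum of these terms over all $a$ and $t$ is $2n(n-1)\bar d$, and there are $T\ge2(n-1)$ choices of $t$.
\end{proof}

\subsection{Seasons with spare days}

\begin{lemma}\label{lem:spare}
For every instance, we can construct in polynomial time
\begin{enumerate}
\item[(a)] a $2n$-day schedule of cost at most $n(L+\bar d)$;
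\item[(b)] for $2n\le T\le 3n$, a $T$-day schedule of cost at most $\bigl(1+\tfrac14(3-T/n)^2+O(1/n)\bigr)nL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the teams $0,\dots,n-1$ along the tour. Let $i$ visit $j$ on day $i+j$ if $j>i$, and on day $i+j+n$ if $j<i$. Team $i$ then follows the tour on days $2i+1,\dots,2i+n-1$. Modulo $2n$, it hosts one game on each of the days $2i+n+1,\dots,2i+2n-1$. Hence we have a cyclic schedule with period $2n$ and cyclic cost $nL$, and (a) follows from Lemma~\ref{lem:cut}.

For (b), put $e=(3n-T)/2$ and $f=\lfloor e\rfloor$. Postpone the games on days at most $f$ by $2n$ days, and advance the games on days after $f+T$ by $2n$ days. Residues are unchanged, so no conflict arises, and all games now lie in $[f+1,f+T]$. We have moved the first $\max\{0,f-2i\}$ or the last $\max\{0,2i+n-1-f-T\}$ away games of team $i$, never both. This amounts to $e^2/2+O(n)$ games in total.

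If $g$ away games of a team are moved, then the team travels at most $L$ plus twice the cost of $g$ consecutive tour edges. Averaged over the $n$ rotations of the numbering, each of these edges costs $L/n$. So some rotation has cost at most $nL+(e^2+O(n))L/n$.
\end{proof}

\subsection{Paired instances}

Removing the two spare days takes more work. One pair of teams will leave the tour and fill the idle days of all other teams. For this to be cheap, the pair must play long runs of games at nearby venues. We achieve this by letting teams travel in different pairs from those in which they host. The next lemma provides the new pairs.

\begin{lemma}\label{lem:group}
Let $r$ be a power of two, and let $W$ be the union of disjoint pairs $B_1,\dots,B_r$. There is a partition of $W$ into pairs $C_1,\dots,C_r$ with the following property. Put $P_k=B_1\cup\dots\cup B_k$ and $Q_k=C_1\cup\dots\cup C_k$. Then the edges of the complete graph on $W$ can be partitioned into one perfect matching on each of the sets
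\[
 W\qquad\text{and}\qquad P_k,\quad W\setminus P_k,\quad Q_k,\quad W\setminus Q_k\qquad(1\le k<r).
\]
If $r\ge2$, then moreover $C_2\subseteq P_2$, and $C_2$ is an edge of the matching on $W\setminus Q_1$.
\end{lemma}

\begin{proof}
The case $r=1$ is trivial, so let $r\ge2$ and write $B_i=\{a_i,b_i\}$. Assign the edge $a_ib_j$ to $P_k$ if $i+j=k+1\le r+1$, where $P_r=W$. Assign it to $W\setminus P_k$ if $i+j=r+k+1$ with $k\ge1$. Each of these sets receives a perfect matching.

List all the $a_i$ followed by all the $b_i$. If $r\ge4$, put $a_1$ and $a_2$ in positions $3$ and $4$. Let $C_k$ occupy positions $2k-1$ and $2k$. Then $C_2\subseteq P_2$. The \textit{blocks} are $W$, its two halves in the list, their halves, and so on down to the pairs $C_k$.

For $1\le k<r$, each of $Q_k$ and $W\setminus Q_k$ is partitioned by the maximal blocks it contains. A block $X\ne W$ is one of these exactly when the cut after position $2k$ splits the parent of $X$ but not $X$. This happens for $(|X|-1)-(|X|/2-1)=|X|/2$ values of $k$. Decompose the complete bipartite graph between the halves of $X$ into $|X|/2$ perfect matchings, and use one for each such $k$. Doing so for all blocks $X\neq W$ gives perfect matchings on all the sets $Q_k$ and $W\setminus Q_k$, and it uses each edge $a_ia_j$ and $b_ib_j$ once. The block $C_2$ is used for $k=1$.
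\end{proof}

\begin{lemma}\label{lem:paired}
For every paired instance, we can construct in polynomial time a $2(n-1)$-day schedule of cost at most $n(L+\bar d)+O(n^{2/3})L$.
\end{lemma}

\begin{proof}
Put $N=n/2$ and $M=N-1$. Split the teams into pairs $B_0,\dots,B_M$, where $B_j$ is located at city $v_j$. By short-cutting the given tour, we may number them so that the closed walk $v_0,\dots,v_M,v_0$ costs at most $L$. Write $Z=B_0$ and $v_N=v_0$.

We build a cyclic schedule of $2N-1$ \textit{rounds}, each lasting two days. When one pair \textit{visits} another in a round, each visitor plays at the home of each host. When a matching is \textit{played} in a round, the ends of each edge play both of their games.

The indices $1,\dots,M$ will be cut into intervals $(u,u+r]$ whose sizes $r$ are powers of two. The corresponding set $W=B_{u+1}\cup\dots\cup B_{u+r}$ is a \textit{group}. Lemma~\ref{lem:group} provides pairs $C_{u+1},\dots,C_{u+r}$, sets $P_k$ and $Q_k$, and matchings for this group. Put $P_0=\emptyset$.

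\medskip\noindent\textit{Games along the tour.}
For $1\le i\le M$ and $0\le j\le M$, with $j$ outside the interval containing $i$, let $C_i$ visit $B_j$ in round $i+j$ if $j>i$, and in round $i+j+N$ if $j<i$. Then $Z$ hosts in rounds $N+1,\dots,2N-1$ and is free in rounds $1,\dots,N$.

Consider a team in $B_{u+y}\cap C_{u+x}$, where $1\le x,y\le r$. In round $2u+t$, it is
\[
\begin{array}{ll}
\text{free (first break)}&\text{for } y+1\le t\le x+r,\\
\text{away}&\text{for } x+r+1\le t\le x+N,\\
\text{free (second break)}&\text{for } x+N+1\le t\le y+r+N,\\
\text{hosting}&\text{for } y+r+N+1\le t\le y+2N-1.
\end{array}
\]
These ranges contain each residue modulo $2N-1$ once, so there is no conflict. As $N\equiv-M$, the sets of teams of $W$ that are in their first and second breaks are, in order,
\begin{align*}
&P_1,\dots,P_{r-1},\,W,\,W\setminus Q_1,\dots,W\setminus Q_{r-1}
 &&\text{in rounds } 2u+2,\dots,2u+2r,\\
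&Q_1,\dots,Q_{r-1},\,W,\,W\setminus P_1,\dots,W\setminus P_{r-1}
 &&\text{in rounds } 2u+2-M,\dots,2u+2r-M.
\end{align*}
These are the sets of Lemma~\ref{lem:group}, with one extra copy of $W$.

\medskip\noindent\textit{Filling the breaks.}
It remains to schedule the games within each group and the away games of $Z$. Each of the following four rules fills both breaks of $W$ exactly, using all games within $W$ and all visits of $Z$ to $W$. Every listed set that a rule does not mention plays its own matching.
\begin{itemize}
\item \textit{Early.} For $k=1,\dots,r$, when $P_k$ is in its first break, $Z$ visits $B_{u+k}$ and $P_{k-1}$ plays its matching. This occupies $Z$ in rounds $[2u+2,\,2u+r+1]$.

\item \textit{Late.} For $k=1,\dots,r$, when $W\setminus P_{k-1}$ is in its second break, $Z$ visits $B_{u+k}$ and $W\setminus P_k$ plays its matching. This occupies $Z$ in rounds $[2u+r+1-M,\,2u+2r-M]$.

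\item \textit{Delayed} ($r\ge2$). In round $2u+3$, $Z$ visits $P_2\setminus C_{u+2}$ and the edge $C_{u+2}$ is played. For $k=3,\dots,r$, we follow the early rule. In round $2u+r+2$, $Z$ visits $C_{u+2}$ and the rest of the matching on $W\setminus Q_1$ is played. This occupies $Z$ in rounds $[2u+3,\,2u+r+2]$.

\item \textit{Split} ($r=2$). The matching on $W$ has two edges. In round $2u+3$, one is played while $Z$ visits the other. In round $2u+3-M$, their roles are exchanged.
\end{itemize}

\noindent\textit{Choosing the groups.}
We must occupy $Z$ exactly once in all but one of the rounds $1,\dots,N$. The two teams of $Z$ play each other in the remaining round.

Let $h=\lfloor N/2\rfloor$, and let $R$ be a power of two with $n^{1/3}\le R<2n^{1/3}$. Cut $(0,h-1]$ into intervals whose sizes are nondecreasing powers of two, at most $R$, with each size below $R$ used at most once. Each of these intervals $(u,u+r]$ defines a group and has a partner, as follows.

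Suppose that $N=2h$. Use the early rule on $(u,u+r]$ and the late rule on its partner $(u+h,u+h+r]$. Together they occupy $Z$ in
\[
 [2u+2,\,2u+r+1]\cup[2u+r+2,\,2u+2r+1].
\]
These ranges tile $[2,N-1]$. The only index left is $h$, and the early rule on $(h-1,h]$ uses round $N$. Round $1$ remains.

Suppose that $N=2h+1$. Use the delayed rule on $(u,u+r]$ and the late rule on its partner $(u+h+1,u+h+1+r]$. Together they occupy $Z$ in
\[
 [2u+3,\,2u+r+2]\cup[2u+r+3,\,2u+2r+2].
\]
These ranges tile $[3,N-1]$. The indices left are $h$ and $h+1$, and the split rule on $(h-1,h+1]$ uses rounds $N$ and $1$. Round $2$ remains. The delayed rule is unavailable only for the interval $(0,1]$. If that interval occurs, we give it the early rule instead, which uses round $2$ and leaves round $3$.

In both cases we obtain a feasible cyclic schedule with $O(n/R+\log R)$ groups.

\medskip\noindent\textit{The cost.}
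Let $\ell_W$ be the cost of the walk $v_u,\dots,v_{u+r+1}$, so that $\sum_W\ell_W\le2L$. Between its breaks, a team of $W$ either stays at home or follows the tour from $v_{u+r+1}$ to $v_u$. Its breaks last $4r$ days in total, so it makes at most $4r+2$ further moves, each costing at most $\ell_W$. Hence the teams outside $Z$ contribute at most $nL+O(R^2)L$ to the cyclic cost.

A team of $Z$ makes $O(n/R+\log R)$ moves between groups or to and from home, each costing at most $L$. Within each group $W$, it makes fewer than $2R$ moves, each costing at most $\ell_W$. The cyclic cost is therefore at most $nL+O(n^{2/3})L$, and Lemma~\ref{lem:cut} completes the proof.
\end{proof}

\section{Reduction to metric TSP}

We now turn to the first question of the introduction.

\begin{thm}\label{thm:alg}
Suppose that metric TSP has a polynomial-time $\alpha$-approximation algorithm, where $\alpha>1$, and fix $\varepsilon>0$. Then there is a polynomial-time $(\max\{\alpha,5/4\}+\varepsilon)$-approximation algorithm for UTTP on paired instances (repeaters allowed), and one for the $2n$-day problem on all instances.
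\end{thm}

The schedules above cost about $L+\bar d$ per team, and $\bar d$ can be about $\tau/4$. Feeding them an $\alpha$-approximate tour would thus give the ratio $\alpha+1/4$. However, we can guess edges of an optimal tour whose total cost is nearly $4\bar d$. We do not lose the factor $\alpha$ on these edges, and the saving pays for $\bar d$.

We need the following fact, which is Lemma~3(3) in~\cite{IMM}. If $k$ is even and the cycle $p_0,\dots,p_{k-1}$ has cost $\sigma$, then
\begin{equation}\label{eq:avg}
 \sum_{i}\sum_{j} d(p_i,p_j)\le\sum_{t=1}^{k-1}\min\{t,k-t\}\,\sigma=\frac{k^2\sigma}4 .
\end{equation}

\begin{lemma}\label{lem:tour}
Under the hypothesis of Theorem~\ref{thm:alg}, fix $\beta>\max\{\alpha,5/4\}$ and an even $k\ge4$. For $n\ge k$, we can find in polynomial time a TSP tour whose cost $L$ satisfies $L+\bar d\le(\beta+1/k)\tau$.
\end{lemma}

\begin{proof}
Let $H$ be the edge set of an optimal tour. The average distance within a random $k$-subset of $V$ has expectation $\bar d$, so it is at least $\bar d$ for some set $S=\{p_0,\dots,p_{k-1}\}$. Number $S$ along $H$, with $p_k=p_0$. By~\eqref{eq:avg},
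\begin{equation}\label{eq:S}
 \sum_{i=0}^{k-1} d(p_i,p_{i+1})\ge4(1-1/k)\,\bar d .
\end{equation}
The algorithm tries every $k$-subset and returns the best tour found, so we may assume that it knows $S$.

A \textit{ball} is a set $\{v:d(p,v)\le\rho\}$ with $p\in S$ and $\rho\in\mathbb R$. It is \textit{thin} if at most $k^2$ edges of $H$ leave it. In particular, $\emptyset$ and $V$ are thin. Let $H_0$ be the set of edges of $H$ that leave some thin ball.

We first bound $d(H_0)$ from below. For a fixed center $p_i$, the radii for which an edge $xy$ leaves the ball form an interval of length at most $d(x,y)$. Hence the radii of the balls that are not thin have measure at most $\tau/k^2$. For every $\rho\in[0,d(p_i,p_{i+1}))$, some edge on the arc of $H$ from $p_i$ to $p_{i+1}$ leaves the ball. So the edges of $H_0$ on this arc cost at least $d(p_i,p_{i+1})-\tau/k^2$. The $k$ arcs are edge-disjoint, and \eqref{eq:S} gives
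\begin{equation}\label{eq:H0}
 d(H_0)\ge4(1-1/k)\,\bar d-\tau/k .
\end{equation}

A \textit{box} is a nonempty set $\bigcap_{p\in S}(A_p\setminus A'_p)$, where $A_p$ and $A'_p$ are balls with center $p$. There are at most $(n+1)^{2k}$ boxes. We consider only interfaces with $|I|\le q:=2k^3+1$. For each box $X$, in order of size, and each interface $\Phi$ of $X$, let $F(X,\Phi)$ be the cheapest $\Phi$-tour among the following candidates:
\begin{enumerate}
\item the output of the $\beta$-approximation algorithm of Proposition~\ref{prop:tvz};
\item every multiset union of $F(X_1,\Phi_1)$, $F(X_2,\Phi_2)$ and $E'$, where $X_1,X_2$ are boxes that partition $X$, each $\Phi_i$ is an interface of $X_i$, and $E'$ consists of at most $k^2$ edges between $X_1$ and $X_2$.
\end{enumerate}
Since $k$ is fixed, this takes polynomial time.

Call a box \textit{good} if it can be defined by thin balls. For a good box $X$, let $H[X]$ be the set of edges of $H$ inside $X$, and define $\Phi_X=(I_X,J_X,\mathcal C_X)$ as follows. The set $I_X$ consists of the vertices of $X$ incident with an edge of $H$ that leaves $X$, together with $p_0$ if $p_0\in X$. The set $J_X$ consists of the odd-degree vertices of $(X,H[X])$. The partition $\mathcal C_X$ is induced by the components of that graph. Then $|I_X|\le q$, and $H[X]$ is a $\Phi_X$-tour. We claim that
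\begin{equation}\label{eq:dp}
 d(F(X,\Phi_X))\le\beta\, d(H[X])-(\beta-1)\,d(H[X]\cap H_0).
\end{equation}

We use induction on $|X|$. If $H[X]\cap H_0=\emptyset$, the first candidate proves the claim. Otherwise, some thin ball $A$ splits $X$ into nonempty sets $X_1=X\cap A$ and $X_2=X\setminus A$. Both are good boxes, because balls with a common center are nested. Let $E'$ be the set of edges of $H$ between $X_1$ and $X_2$. Then $E'\subseteq H_0$ and $|E'|\le k^2$. Let $F$ be the union of $F(X_1,\Phi_{X_1})$, $F(X_2,\Phi_{X_2})$ and $E'$. By induction, $d(F)$ is at most the right side of~\eqref{eq:dp}, so it suffices to show that $F$ is a $\Phi_X$-tour.

The degrees in $F$ and $H[X]$ have the same parities. The set $I'=I_{X_1}\cup I_{X_2}$ contains $I_X$ and the ends of all edges in $E'$. If two vertices of $I'$ are joined by a path in $H[X]$, then cutting that path at the edges of $E'$ shows that they are also connected in $F$. In particular, each class of $\mathcal C_X$ lies in one component of $(X,F)$. Finally, each vertex of $X$ is connected in $F$ to a vertex of $I'$, which is connected to $I_X$ in $H[X]$ and hence in $F$. This proves~\eqref{eq:dp}.

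For $X=V$, we obtain a connected spanning Eulerian multigraph, which we short-cut to a tour. As $\beta-1\ge1/4$, inequalities \eqref{eq:H0} and \eqref{eq:dp} give
\[
 L\le\beta\tau-\frac{d(H_0)}4\le\beta\tau-\bar d+\frac{\bar d}{k}+\frac{\tau}{4k}.
\]
The lemma follows from $\bar d\le\tau/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

Take $\beta=\max\{\alpha,5/4\}+\varepsilon/3$ and an even $k\ge\max\{4,3/\varepsilon\}$. Apply Lemma~\ref{lem:paired} or Lemma~\ref{lem:spare}(a) to the tour from Lemma~\ref{lem:tour}. The resulting schedule costs at most
\[
 \bigl(\beta+1/k+O(n^{-1/3})\bigr)\,n\tau .
\]
This is at most $(\max\{\alpha,5/4\}+\varepsilon)\,n\tau$ once $n$ exceeds a constant depending on $\alpha$ and $\varepsilon$. Smaller instances are solved by enumeration. \qed

\begin{cor}
Let $\alpha^*$ be the infimum of the ratios achievable in polynomial time for metric TSP, and let $\gamma^*$ be the corresponding infimum for either problem in Theorem~\ref{thm:alg}. Then
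\[
 \alpha^*\le\gamma^*\le\max\{\alpha^*,5/4\}<3/2 .
\]
\end{cor}

\begin{proof}
Karlin, Klein and Oveis Gharan~\cite{KKO} proved that $\alpha^*<3/2$, so only the first inequality needs proof. We use the padding idea of~\cite{Bha,BCC}. Given a TSP instance with $m$ cities, put two teams in each city, and then add pairs to one city until there are $n$ teams. Now $\bar d=O(m/n)\tau$. By Lemmas~\ref{lem:spare} and~\ref{lem:paired}, the optimum is at most $(1+\delta)n\tau$ for any fixed $\delta>0$ and a suitable $n=O(m)$. The cheapest itinerary in a $\gamma$-approximate schedule therefore short-cuts to a tour of cost at most $\gamma(1+\delta)\tau$.
\end{proof}

\section{Worst-case gap of the independent lower bound}

The next theorem answers the second question. Its implied constants are absolute.

\begin{thm}\label{thm:gap}
Consider the ratio of the cost of a cheapest $T$-day schedule to $n\tau$.
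\begin{enumerate}
\item[(a)] For even $n$ and $T=2(n-1)$, with repeaters allowed, its supremum over paired instances with $n$ teams lies between $5/4-O(1/n)$ and $5/4+O(n^{-1/3})$.
\item[(b)] For $2n\le T\le3n$, its supremum over all instances with $n$ teams is
\[
 1+\tfrac14\,(3-T/n)^2\pm O(1/n).
\]
\end{enumerate}
\end{thm}

The lower bounds rest on a property of round-robin tournaments that does not involve distances. It implies, for example, that in a $2(n-1)$-day schedule the longest road trip of a team has at most $7n/8+O(1)$ games on average.

\begin{lemma}\label{lem:trips}
Let $2(n-1)\le T\le3n$ and $e=(3n-T)/2$. In a $T$-day schedule, designate one road trip of each team $a$ as its main trip, and let $g_a$ be the number of its other away games. Then
\[
 \sum_{a\in V}\min\{2g_a,n\}\ge e^2-O(n).
\]
\end{lemma}

\begin{proof}
Let $U=\{a:2g_a<n\}$, $m=|U|$, $w=n-m$ and $G=\sum_{a\in U}g_a$. The sum to be bounded is $2G+wn$. Note that $e\le n/2+1$. Let $y$ be the largest even integer with $y\le e-w-1$. If $y\le0$, then $wn\ge(e-3)n\ge e^2-3n$, and we are done. So assume that $y\ge2$, and observe that $y\le n/2-w\le m/2$.

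For $a\in U$, let $s_a$ and $s'_a$ be the numbers of days before and after its main trip. Then
\begin{equation}\label{eq:len}
 T\ge s_a+s'_a+n-1-g_a .
\end{equation}
Suppose that $a\in U$ visits $b\in U$ on day $t$, as part of the main trip of $a$. This game is played before or after the main trip of $b$, and we call it \textit{early} or \textit{late} accordingly. An early game has $s_a<t\le s_b$, so at most one game between $a$ and $b$ is early. Likewise, at most one is late. Let $G_1$ and $G_2$ count the unordered pairs in $U$ with no early game and with no late game, respectively. Then $G_1+G_2$ is the number of games within $U$ that lie outside the main trip of the visitor. Hence $G_1+G_2\le G$.

Number the teams in $U$ so that $s_1\le\dots\le s_m$, and put
\[
 \psi(r)=r^2-(s_1+\dots+s_r)\qquad(0\le r\le m).
\]
Consider the $2k$ teams in a window $(r-k,r+k]$, and let $\nu(r-k,r+k)$ count the pairs among them with no early game. On a day $t$ for which exactly $j$ of them have $s_a<t$, at most $\min\{j,2k-j\}$ early games are played among them. Therefore
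\begin{align*}
 k(2k-1)-\nu(r-k,r+k)
 &\le\sum_{j=1}^{2k-1}\min\{j,2k-j\}\,(s_{r-k+j+1}-s_{r-k+j})\\
 &=\sum_{i=r+1}^{r+k}s_i-\sum_{i=r-k+1}^{r}s_i .
\end{align*}
Since $k\le n/2$, it follows that
\begin{equation}\label{eq:window}
 \psi(r-k)-2\psi(r)+\psi(r+k)\le\nu(r-k,r+k)+n/2 .
\end{equation}

Put $\xi=\nu(0,y)+n/2$ and $\eta=G_1-\nu(0,y)+n/2$. The windows $(0,y]$ and $(0,2y]$ give
\begin{equation}\label{eq:double}
 \psi(y)\le2\psi(y/2)+\xi\le y^2/2+\xi,\qquad \psi(2y)\le2\psi(y)+\xi+\eta .
\end{equation}
For integers $r\in[y,m]$, let
\[
 \chi(r)=\psi(y)+\frac{r-y}{m-y}\bigl(\psi(m)-\psi(y)\bigr)-\psi(r).
\]
Then $\chi(y)=\chi(m)=0$. For windows inside $(y,m]$, inequality \eqref{eq:window} yields $2\chi(r)\le\chi(r-k)+\chi(r+k)+\eta$. Applying this at a maximizer $r$ of $\chi$, with $k=\min\{r-y,m-r\}$, shows that $\max\chi\le\eta$. In particular, $\chi(2y)\le\eta$. Together with \eqref{eq:double}, this gives
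\[
 y\,\psi(m)\le m\,\psi(y)+(m-y)(\xi+2\eta)\le \frac{my^2}{2}+(2m-y)(\xi+\eta).
\]
As $\xi+\eta=G_1+n$, we conclude that
\[
 \sum_{a\in U}s_a\ge m^2-\frac{my}2-\Bigl(\frac{2m}y-1\Bigr)(G_1+n).
\]

Reversing time gives the same bound for $\sum_{a\in U} s'_a$, with $G_2$ in place of $G_1$. We now sum \eqref{eq:len} over $U$ and obtain
\begin{align*}
 mT&\ge2m^2-my-\Bigl(\frac{2m}y-1\Bigr)(G+2n)+m(n-1)-G\\
   &\ge m\Bigl(2m+n-1-y-\frac{2G+4n}{y}\Bigr).
\end{align*}
Since $2m+n-T=2(e-w)$, this means that
\[
 2G+4n\ge y\,\bigl(2(e-w)-1-y\bigr)\ge y^2\ge(e-w)^2-O(n).
\]
Finally, $2e\le n+2$ gives $2G+wn\ge e^2+w(n-2e)-O(n)\ge e^2-O(n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

For the upper bounds, start from an optimal tour. The bound in (b) is Lemma~\ref{lem:spare}(b). The bound in (a) follows from Lemma~\ref{lem:paired}, because \eqref{eq:avg} with $k=n$ gives $\bar d\le n\tau/(4(n-1))$.

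For the lower bounds, we may assume that $n\ge6$. Take a cycle of $N$ cities with unit edges and shortest-path distances, and place $c$ teams in each city. We use $c=2$ for (a) and $c=1$ for (b). Then $n=cN$ and $\tau=N$.

Consider any $T$-day schedule, and view each road trip as a closed walk on the cycle. A trip of cost $\ell<N$ misses an edge, so it uses every edge an even number of times. Hence it reaches at most $\ell/2$ cities other than the home city.

Let the main trip of team $a$ be its most expensive one. If no trip of $a$ costs $N$ or more, then $a$ travels at least $2(N-1)$. If two of its trips do, then it travels at least $2N$. Otherwise, the main trip costs at least $N$, and the total cost $\ell$ of the other trips satisfies $g_a\le c\ell/2+c-1$. In all three cases, $a$ travels at least
\[
 N+\frac{\min\{2g_a,n\}}{c}-2 .
\]
By Lemma~\ref{lem:trips}, the schedule costs at least
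\[
 nN+\frac{e^2}{c}-O(n)=\Bigl(1+\frac14\Bigl(3-\frac Tn\Bigr)^2-O\Bigl(\frac1n\Bigr)\Bigr)\,n\tau .
\]
This proves both lower bounds. \qed

\begin{cor}
The least $T$ for which every instance with $n$ teams has a $T$-day schedule of cost $n\tau$ lies between $3n-O(\sqrt n)$ and $3n-3$.
\end{cor}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:gap}(b). Before any game is moved, the schedule in the proof of Lemma~\ref{lem:spare} occupies days $1,\dots,3n-3$ and sends each team once around the tour.
\end{proof}

For instances that are not paired and have no spare days, the argument with $c=1$ shows that the worst-case ratio is at least $5/4-O(1/n)$. We do not determine its limit in that case, and Theorem~\ref{thm:alg} does not cover it.

\begin{thebibliography}{99}

\bibitem{BT} R.~Bao, M.~A. Trick, The relaxed traveling tournament problem, in: Proceedings of PATAT 2010.

\bibitem{BCC} S.~Bendayan, J.~Cheriyan, K.~K.~H. Cheung, Unconstrained traveling tournament problem is APX-complete, Operations Research Letters 51 (2023).

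\bibitem{Bha} R.~Bhattacharyya, Complexity of the unconstrained traveling tournament problem, Operations Research Letters 44 (2016).

\bibitem{Blum} A.~Blum, S.~Chawla, D.~R. Karger, T.~Lane, A.~Meyerson, M.~Minkoff, Approximation algorithms for orienteering and discounted-reward TSP, SIAM Journal on Computing 37 (2007).

\bibitem{ENT} K.~Easton, G.~Nemhauser, M.~Trick, The traveling tournament problem: description and benchmarks, in: CP 2001, Lecture Notes in Computer Science 2239, 580--584.

\bibitem{IMM} S.~Imahori, T.~Matsui, R.~Miyashiro, A 2.75-approximation algorithm for the unconstrained traveling tournament problem, Annals of Operations Research 218 (2014); arXiv:1110.0620.

\bibitem{KKO} A.~R. Karlin, N.~Klein, S.~Oveis Gharan, A deterministic better-than-3/2 approximation algorithm for metric TSP, in: Proceedings of IPCO 2023.

\bibitem{TW} C.~Thielen, S.~Westphal, Approximation algorithms for TTP(2), Mathematical Methods of Operations Research 76 (2012).

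\bibitem{TVZ} V.~Traub, J.~Vygen, R.~Zenklusen, Reducing Path TSP to TSP, in: Proceedings of STOC 2020. Statements are numbered as in arXiv:1907.10376.

\bibitem{UR} S.~Urrutia, C.~C. Ribeiro, Maximizing breaks and bounding solutions to the mirrored traveling tournament problem, Discrete Applied Mathematics 154 (2006).

\bibitem{survey} D.~Van Bulck, F.~Yang, D.~Goossens, M.~Trick, The traveling tournament problem: an overview, arXiv:2609.03612 (2026).

\end{thebibliography}

\end{document}
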